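# Demand Volatility and Monopoly Prices in Vertical Markets: An Exact Elasticity Criterion for Time-Homogeneous Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A supplier who faces linear demand with a random level may answer a mean-preserving spread with either a higher or a lower price. The usual variability orders do not reveal which part of the added variability decides the direction.

**Academic/practical relevance:** We measure variability level by level and determine exactly which changes of it are guaranteed to make expected demand less elastic.

**Methodology:** The demand level is the terminal value of a nonnegative, unbiased forecast that follows a time-homogeneous generalized diffusion. By a known theorem, every nondegenerate nonnegative distribution with finite variance arises in this way. A change in variability multiplies the local variance at level $y$ by $\kappa(y)$ and keeps the forecast unbiased.

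**Results:** The change weakly lowers the elasticity at all prices below $p$, in every such market with mean $x$, if and only if $\kappa\ge1$ and $\kappa(u)\le\kappa(v)$ whenever $u<\min\{v,x,p\}$. Hence additional volatility above the mean, or above the current (smallest) optimal price, never lowers the price. No failure-rate or unimodality assumption is needed. Additional volatility below both levels can lower the price, even when it is located arbitrarily close to the price.

**Managerial implications:** In this model, greater volatility can justify a price cut only if some of it is added at demand levels at which the retailers would order nothing.

**Keywords:** Monopoly Pricing, Demand Uncertainty, Comparative Statics, Mean Residual Demand, Local Volatility, Total Positivity

## 1. Introduction

Should a supplier charge more when demand becomes more uncertain? Leonardos, Melolidakis and Koki (2017) study this question in a vertical market. The supplier posts a price $r$ before the demand level $\alpha$ is known, and the retailers then order a quantity proportional to $(\alpha-r)_+$. They show that the elasticity of expected demand is $r/\mathrm m(r)$, where $\mathrm m(r)=\mathbb E(\alpha-r\mid\alpha>r)$ is the *mean residual demand* (MRD) function. Under their unimodality condition, a larger MRD function therefore means a higher price.

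For variability, their answer is partial. The dispersive and excess wealth orders rank prices under additional assumptions on the shape of the distributions. The convex order, which is the standard notion of greater risk, is inconclusive. This leaves open what separates the spreads that raise the price from those that lower it. We show that, for spreads generated by the volatility of a time-homogeneous forecast, the location of the added volatility is what matters.

**Model.** We keep the pricing problem and describe how the uncertainty accumulates. When the price is set, the forecast of the demand level is $x$. It then evolves without drift,
$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=x,$$
and the realized level is $\alpha=X_T$. We allow generalized diffusions, which may have gaps and sticky points. By a theorem of Ekström, Hobson, Janson and Tysk (2013), this covers every nondegenerate demand distribution with finite second moment. What the model restricts is the form of a *change* in variability: $\sigma^2$ is replaced by $\kappa\sigma^2$ for a function $\kappa$ of the level. We require $\mathbb E\alpha=x$ before and after the change. Every such change with $\kappa\ge1$ is a mean-preserving spread.

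**Results.** The main result is Theorem 3.6. Fix $x$, $T$ and $p\in(0,\infty]$. A multiplier $\kappa$ weakly raises the MRD function on $[0,p)$ in every market of this kind if and only if
$$\kappa\ge1,\qquad\text{and}\qquad \kappa(u)\le\kappa(v)\ \text{ whenever }\ u<\min\{v,x,p\}.\tag{$C_p$}$$
Above the level $\min\{x,p\}$, the added volatility may be distributed in any way. The original market may be multimodal or have atoms.

Taking $p$ to be the smallest optimal price $r^*$ shows that the price cannot fall under $(C_{r^*})$ (Theorem 4.1). In particular, volatility added anywhere in the trading region $(r^*,\infty)$ never lowers the price. This is not immediate, because the forecast can leave the trading region and return, and returning paths can depress the conditional mean $\mathbb E(\alpha\mid\alpha>r^*)$. The key step compares a local increase in volatility with a random change of the horizon (Lemma 3.3).

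The no-trade region behaves differently. Volatility added just below $r^*$ can strictly lower the price (Example 4.3). Moreover, in every market of the model, stopping the forecast at a level below the mean reduces variability and weakly lowers the elasticity above that level (Theorem 4.2).

Two further results connect the analysis to conditions on distributions. Proposition 4.4 gives a condition on $\sigma$ under which the elasticity increases with the price. Theorem 4.5 gives an explicit test for two distributions with equal means and continuous positive densities on a common interval.

The necessity of $(C_p)$ concerns elasticities. We do not claim that it is necessary for the price to rise at a particular cost.

### 1.1. Related Literature

The closest work is Section 4.3 of Leonardos et al. (2017). Its positive results use an increasing failure rate, a decreasing MRD function, or a decreasing ratio $\mathrm m(r)/r$, together with implications between stochastic orders collected in Shaked and Shanthikumar (2007). Theorems 3.6, 4.1 and 4.2 use none of these assumptions. Lariviere and Porteus (2001) and Xu, Chen and Xu (2010) study variability and prices in newsvendor models. Martingale models of forecast evolution are standard in operations management (Heath and Jackson, 1994).

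That higher volatility gives a larger terminal value in the convex order is classical; see Hajek (1985), Hobson (1998) and, for a recent treatment, Backhoff, Ley and Unterberger (2026). In our setting this compares the *levels* of two expected demand curves. Prices depend on the monotonicity of their *ratio*.

Processes whose marginals increase over time in the MRD order, usually called the mean residual life order, appear in Madan and Yor (2002). Bogso (2015) shows that this property is equivalent to total positivity of $\mathbb E(X_t-r)_+$ in $(t,r)$. Glasserman and Pirjol (2023, and the sequel listed in the references) study the same property for option prices. The case of constant $\kappa$ amounts to a longer horizon. It belongs to this line of work, and we do not claim it as new. To our knowledge, the result for level-dependent $\kappa$ and its converse are new.

The proofs use three known tools: the forward equation of Dupire (1994), total positivity of birth-and-death chains (Karlin and McGregor, 1959), and the differential equation for minors in Schwarz (1970). The variability index of Section 4.4 comes from Cox, Hobson and Obłój (2011).

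### 1.2. Outline

Section 2 sets up the model and Section 3 proves the characterization. Section 4 derives the consequences for prices. Section 5 concludes.

## 2. The Model

### 2.1. The pricing problem

The demand level $\alpha\ge0$ has distribution function $F$, tail $\bar F=1-F$ and finite mean. In all the downstream structures of Leonardos et al. (2017), the total equilibrium order is a constant multiple of $(\alpha-r)_+$. Allowing a marginal cost $c\ge0$, the supplier maximizes
$$\Pi(r)=(r-c)D(r),\qquad D(r):=\mathbb E(\alpha-r)_+ .$$
The function $D$ is convex, with right derivative $-\bar F$. The MRD function is $\mathrm m=D/\bar F$ where $D>0$, and $\mathrm m=0$ elsewhere. A distribution is *DGMRD* if $\mathrm m(r)/r$ is nonincreasing, and *strictly DGMRD* if this ratio is strictly decreasing where it is positive.

Whenever we write $r^*$, we assume that the supplier has an optimal price with positive profit, and $r^*$ is the smallest one. We say that *the price does not fall* after a change of market if no price below $r^*$ is optimal in the new market.

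For two markets, we write $D_1\preceq D_2$ on an interval if
$$D_1(r)D_2(r')\ge D_1(r')D_2(r)\quad\text{for all } r\le r' \text{ in that interval.}\tag{1}$$
This relation is preserved under pointwise limits.

**Lemma 2.1.** *Suppose that $D_1\preceq D_2$ on $[a,p]$ and that $D_2(a)>0$.*

1. *We have $\mathrm m_1\le\mathrm m_2$ on $[a,p)$.*
2. *If $p=r_1^*$, then $\Pi_2(r)<\Pi_2(p)$ for all $r\in[a,p)$.*

*Proof.* Taking $r=a$ in (1) shows that $D_2$ is positive wherever $D_1$ is positive in $[a,p]$. On that set, $\log(D_2/D_1)$ is nondecreasing and has right derivative $1/\mathrm m_1-1/\mathrm m_2$. Elsewhere $\mathrm m_1=0$. This proves part 1.

For part 2, note that $\Pi_2(p)>0$, which settles the case $r\le c$. If $c<r<p$, then
$$\Pi_2(r)=\Pi_1(r)\frac{D_2(r)}{D_1(r)}<\Pi_1(p)\frac{D_2(p)}{D_1(p)}=\Pi_2(p).\qquad\square$$

### 2.2. Demand forecasts

A *forecast model* consists of:

- an interval $I=(\ell,h)$ with $0\le\ell<h\le\infty$;
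- an initial forecast $x\in I$ and a horizon $T>0$;
- a Borel measure $\nu$ on $I$ that is finite on compact sets, called the speed measure.

Let $B$ be a Brownian motion started at $x$, with local times $L^y_u$ and exit time $\zeta$ from $I$. Put
$$\Gamma_u=\int_I L_u^y\,\nu(dy),\qquad \tau_t=\zeta\wedge\inf\{u<\zeta:\Gamma_u>t\},\qquad X_t=B_{\tau_t},$$
and let $\alpha=X_T$. If $\nu(dy)=dy/\sigma^2(y)$ with $\sigma$ continuous and positive, then $X$ solves $dX=\sigma(X)\,dW$ and is absorbed if it reaches an end of $I$.

**Definition 2.2.** The model is *unbiased* if $\mathbb E\alpha=x$. We then call it a *diffusive market*.

The model is unbiased whenever $h<\infty$. For $I=(0,\infty)$ and continuous $\sigma>0$, it is unbiased if $\int_1^\infty y\,\sigma^{-2}(y)\,dy=\infty$ (Delbaen and Shirakawa, 2002). In a diffusive market, the nonnegative martingale $(B_{u\wedge\tau_T})_{u\ge0}$ keeps its mean in the limit, so it is uniformly integrable.

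**Remark 2.3** (Every demand distribution with finite variance is covered). Let $F$ be a nondegenerate distribution on $[0,\infty)$ with mean $x$ and finite variance. Theorem 2.3 of Ekström et al. (2013) gives a possibly infinite speed measure on $\mathbb R$ whose time change $A$ satisfies $B_{A_1}\sim F$ and $\mathbb EA_1=\operatorname{Var}F$.

The stopped Brownian motion is then uniformly integrable, hence nonnegative. So $A_1$ is at most the hitting time of $0$. By their Lemma 3.5, it is also at most the hitting time of the closed set where the measure is not locally finite. Remove that set from $(0,\infty)$ and let $I$ be the component containing $x$. This gives a diffusive market with $T=1$ and $\alpha\sim F$. Our results hold for every such representation of $F$.

### 2.3. Changes in volatility

A *multiplier* is a Borel function $\kappa:(0,\infty)\to(0,\infty)$ such that $1/\kappa$ is locally bounded. It replaces $\nu(dy)$ by $\nu(dy)/\kappa(y)$, that is, $\sigma^2$ by $\kappa\sigma^2$. It leaves $I$, $x$ and $T$ unchanged. A superscript $\kappa$ marks the objects of the new model.

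If $\kappa\ge1$, then $\tau_T\le\tau_T^\kappa$. If the new model is also unbiased, optional stopping shows that $\alpha^\kappa$ is a mean-preserving spread of $\alpha$.

## 3. Elasticity analysis: the effect of local volatility

### 3.1. Finitely many demand levels

Let $\ell=z_0<z_1<\dots<z_{n+1}=h<\infty$ and $\nu=\sum_{i=1}^n b_i\delta_{z_i}$ with all $b_i>0$. Put $a_i=1/(2b_i)$. Then $X$ is a birth-and-death chain that is absorbed at $z_0$ and $z_{n+1}$. Its generator $Q$ has zero first and last rows, and for $1\le i\le n$,
$$(Qg)_i=a_i(\Delta g)_i,\qquad (\Delta g)_i=\frac{g_{i+1}-g_i}{z_{i+1}-z_i}-\frac{g_i-g_{i-1}}{z_i-z_{i-1}} .$$
A multiplier replaces $a_i$ by $\kappa_ia_i$, where $\kappa_i=\kappa(z_i)$. If $x$ is not a grid point, the chain starts from the two neighboring grid points, with mean $x$. In this subsection we assume that $x=z_s$ is a grid point.

Let $P(t)=e^{tQ}$ and $D_i(t)=\mathbb E(X_t-z_i)_+$. For $1\le i\le n$, applying the generator to $(\,\cdot-z_i)_+$ gives $\dot D_i=a_i\,\mathbb P(X_t=z_i)$. Also $(\Delta D)_i=\mathbb P(X_t=z_i)$. The entries $D_0$ and $D_{n+1}$ are constant. Since $QD(0)=a_se_s$, where $e_s$ is the unit vector, we obtain
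$$\dot D=QD,\qquad D(t)=P(t)D(0),\qquad \dot D_i(t)=a_sP_{is}(t).\tag{2}$$
Moreover, $D_i(t)>0$ for $i\le n$ and $t>0$.

For two vectors, define
$$[g,\tilde g]_{il}=g_i\tilde g_l-g_l\tilde g_i ,$$
and write $g\preceq\tilde g$ if $[g,\tilde g]_{il}\ge0$ for all $i<l$.

**Lemma 3.1.** *Let $M$ be a tridiagonal matrix with nonnegative off-diagonal entries. Let $J$ be a set of consecutive indices, and let $\partial J$ consist of the at most two indices adjacent to $J$. Suppose that $g(t)$ and $\tilde g(t)$ are continuously differentiable and both solve $\dot g_i=(Mg)_i$ for $i\in J$. Suppose also that, for $i<l$, the inequality $[g,\tilde g]_{il}\ge0$ holds*

- *at time $0$, when $i,l\in J$, and*
- *at all times, when one index is in $J$ and the other is in $\partial J$.*

*Then it holds at all times for all $i<l$ in $J$. In particular, $g\preceq\tilde g$ implies $P(t)g\preceq P(t)\tilde g$.*

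*Proof.* Write $Z_{il}=[g,\tilde g]_{il}$. For $i<l$ in $J$,
$$\dot Z_{il}=\sum_kM_{ik}Z_{kl}+\sum_kM_{lk}Z_{ik}.$$
Since $M$ is tridiagonal, the terms other than $Z_{il}$ are $Z_{i\pm1,l}$ and $Z_{i,l\pm1}$, with nonnegative coefficients. In each of them the indices are either equal, so that the term vanishes, or still in increasing order.

Thus the unknowns $(Z_{il})_{i<l,\ i,l\in J}$ solve a linear system whose matrix has nonnegative off-diagonal entries, with nonnegative initial value and nonnegative forcing. The exponential of such a matrix is entrywise nonnegative at positive times, so the solution is nonnegative. For the last claim, take $M=Q$ and let $J$ contain all indices. $\square$

**Lemma 3.2** (Longer horizons). *For $0\le t\le t'$, we have $D(t)\preceq D(t')$ and $D(t)\preceq\dot D(t)$.*

*Proof.* We first show that $D(0)\preceq D(u)$ for $u\ge0$. Let $i<l$. If $l\ge s$, then $D_l(0)=0$ and the inequality is clear. If $l<s$, then $D_k(u)=x-z_k+\mathbb E(z_k-X_u)_+$ gives
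$$[D(0),D(u)]_{il}=(x-z_i)\,\mathbb E(z_l-X_u)_+-(x-z_l)\,\mathbb E(z_i-X_u)_+\ge0 .$$
Applying $P(t)$ yields $D(t)\preceq D(t+u)$. Hence $D(t)\preceq (D(t+u)-D(t))/u$ for $u>0$, and we let $u\downarrow0$. $\square$

Now replace $a_i$ by $a_ie^{\theta f_i}$, and let $w^f(t)$ be the derivative of $D(t)$ with respect to $\theta$ at $\theta=0$. Differentiating (2) gives
$$\dot w^f=Qw^f+f\dot D,\qquad w^f(t)=\int_0^tP(t-u)\big(f\dot D(u)\big)\,du,\tag{3}$$
where $f\dot D$ is the entrywise product. The response $w^f$ is linear in $f$. The values $f_0$ and $f_{n+1}$ play no role.

**Lemma 3.3** (Local changes in volatility). *Let $t\ge0$.*

1. *If $f$ is nonnegative and nondecreasing, then $D(t)\preceq w^f(t)$.*
2. *If $1\le j\le s$, then $[D(t),w^{e_j}(t)]_{il}\ge0$ for all $i<l\le j$.*
3. *If $s\le j\le n$, then $D(t)\preceq w^{e_j}(t)$.*

*Proof.* For part 1, both $D$ and $\dot D$ are nonnegative. By Lemma 3.2, for $i<l$,
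$$[D,f\dot D]_{il}\ge f_i[D,\dot D]_{il}\ge0 .$$
So $D(u)\preceq f\dot D(u)$. Apply $P(t-u)$ and integrate over $u$, using (2) and (3).

For parts 2 and 3, write $w=w^{e_j}$ and let $*$ denote convolution in time. We proceed in three steps.

*Step 1: an upper bound that is exact on one side of $j$.* By (2) and (3),
$$w_i=a_s\,P_{ij}*P_{js}.$$
Let $H_i$ be the possibly defective law of the hitting time of $z_j$ from $z_i$, with $H_j=\delta_0$. The strong Markov property gives
$$P_{ij}=H_i*P_{jj},\qquad H_i*P_{js}\le P_{is}.$$
The second relation is an equality when $j$ lies weakly between $i$ and $s$, because then every path from $z_i$ to $z_s$ visits $z_j$. Convolution is commutative, so
$$w_i\le\tilde w_i:=P_{jj}*\dot D_i,\quad\text{with equality if } i\le j\le s\ \text{ or }\ s\le j\le i.\tag{4}$$

*Step 2: the bound is a random change of horizon.* On the interior states, $Q$ is self-adjoint for the weights $1/a_i$. It is negative definite, since for $g_0=g_{n+1}=0$,
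$$\sum_{i=1}^n\frac{g_i(Qg)_i}{a_i}=-\sum_{i=0}^n\frac{(g_{i+1}-g_i)^2}{z_{i+1}-z_i}.$$
By the spectral theorem, $P_{jj}$ is a convex combination of decaying exponentials. Hence $P_{jj}(u)=\mathbb P(\xi>u)$ for a positive random variable $\xi$ whose law does not depend on $i$. It follows that
$$\tilde w(t)=\mathbb E\int_0^{\xi\wedge t}\dot D(t-u)\,du=D(t)-\mathbb E\,D\big((t-\xi)_+\big).$$
By Lemma 3.2, for all $i<l$,
$$[D(t),\tilde w(t)]_{il}=\mathbb E\,\big[D((t-\xi)_+),D(t)\big]_{il}\ge0.\tag{5}$$

*Step 3: conclusion.* If $j\le s$, then $w_i=\tilde w_i$ for all $i\le j$, and (5) proves part 2.

Let $j\ge s$. For $i<l$ with $l\ge j$, relation (4) gives $w_l=\tilde w_l$ and $w_i\le\tilde w_i$. Therefore, at all times,
$$[D,w]_{il}=D_iw_l-D_lw_i\ge[D,\tilde w]_{il}\ge0.\tag{6}$$
The pairs $i<l<j$ remain. On $J=\{0,\dots,j-1\}$, both $D$ and $w$ solve $\dot g_i=(Qg)_i$, because the source in (3) is located at $j$. We have $w(0)=0$, and (6) with $l=j$ is the boundary condition of Lemma 3.1. That lemma completes part 3. $\square$

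**Proposition 3.4.** *Let $1\le q\le n$. Suppose that $\kappa_i\ge1$ for all $i$, and that $\kappa_i\le\kappa_j$ whenever $i<\min\{j,s,q\}$. Then $D\preceq D^\kappa$ on $[0,z_q]$.*

*Proof.* Put $f_i=\log\kappa_i$, $f_0=0$ and $k=\min\{s,q\}$. Write $f=f'+f''$, where $f'_i=f_{\min\{i,k-1\}}$. Then $f'$ is nonnegative and nondecreasing. The vector $f''$ is a nonnegative combination of the $e_j$ with $j\ge k$. Each such $j$ satisfies either $j\ge s$ or $q\le j<s$.

For $\theta\in[0,1]$, let $D^{(\theta)}$ belong to the chain with coefficients $a_i\kappa_i^\theta$. Lemma 3.3, applied to that chain, shows that $\partial_\theta\log D_i^{(\theta)}(T)$ is nondecreasing in $i$ for $0\le i\le q$. Integrating over $\theta$, the ratio $D^\kappa(z_i)/D(z_i)$ is nondecreasing on the same range.

Between consecutive grid points, the ratio is a quotient of positive affine functions, so it is monotone there. On $[0,z_0]$ it equals $1$. $\square$

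### 3.2. General markets

**Lemma 3.5.** *Consider a diffusive market. Let $x<h_N\uparrow h$, and let $\nu_N$ be finite measures on $(\ell,h_N)$ with $h_N<\infty$. Suppose that $\int\varphi\,d\nu_N\to\int\varphi\,d\nu$ for every continuous $\varphi$ with compact support in $I$. Construct all models from the same Brownian motion. Then $\tau_T^N\to\tau_T$ almost surely, and $D^N\to D$ pointwise.*

*Proof.* The argument follows Lemma 3.12 of Ekström et al. (2013). Let $\zeta_N\le\zeta$ be the exit time from $(\ell,h_N)$. For $u<\zeta$, the function $y\mapsto L_u^y$ is continuous with compact support in $I$. Hence $\Gamma_u^N\to\Gamma_u$, and $u<\zeta_N$ for large $N$.

If $\tau_T<u<\zeta$, then $\Gamma_u>T$, so $\tau^N_T\le u$ eventually. If $u<\tau_{T-}$, then $\Gamma_u<T$, so $\tau^N_T\ge u$ eventually. Thus
$$\tau_{T-}\le\liminf\tau_T^N\le\limsup\tau^N_T\le\tau_T .$$
For fixed $T>0$, we have $\tau_{T-}=\tau_T$ almost surely. This is Lemma 3.11 of the same paper, applied with infinite masses at the finite ends of $I$.

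So $\alpha^N\to\alpha$ almost surely. All the models are unbiased, and $D(r)=x-r+\mathbb E(r-\alpha)_+$. Bounded convergence completes the proof. $\square$

We use the following *grid approximation*. Take $h_N<h$ with $h_N\uparrow h$. Take grids $\ell=z_0<\dots<z_{n+1}=h_N$ whose mesh tends to zero and which contain $x$ and any finitely many other prescribed points of $I$. Choose $\epsilon_N>0$ with $n\epsilon_N\to0$, and put
$$\tilde\nu_N=\nu+\epsilon_N\sum_{i=1}^n\delta_{z_i},\qquad b_i=\tilde\nu_N\big([z_i,z_{i+1})\big),\qquad \nu_N=\sum_{i=1}^nb_i\delta_{z_i}.$$
Then $0<b_i<\infty$, and Lemma 3.5 applies by uniform continuity of $\varphi$.

**Theorem 3.6** (Volatility changes that reduce elasticity). *Fix $x>0$, $T>0$, $p\in(0,\infty]$ and a multiplier $\kappa$. Consider all diffusive markets with mean $x$ and horizon $T$ that remain unbiased after the change. The following are equivalent.*

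*(a) In every such market, $\mathrm m(r)\le\mathrm m^\kappa(r)$ for all $r\in[0,p)$.*

*(b) In every such market, $D\preceq D^\kappa$ on $[0,p]\cap[0,\infty)$.*

*(c) Condition $(C_p)$ holds: $\kappa\ge1$, and $\kappa(u)\le\kappa(v)$ whenever $u<\min\{v,x,p\}$.*

*Proof.* **(c) implies (b).** If $p\le\ell$, both demand functions equal $x-r$ on $[0,p]$. Both vanish for $r\ge h$, and $(C_p)$ implies $(C_{p'})$ for $p'<p$. So it suffices to treat $\ell<p<h$.

Take a grid approximation that contains $x=z_s$ and $p=z_q$, and put
$$b_i^\kappa=\int_{[z_i,z_{i+1})}\frac{d\tilde\nu_N}{\kappa},\qquad\kappa_i=\frac{b_i}{b_i^\kappa}.$$
The number $\kappa_i$ lies between the infimum and the supremum of $\kappa$ on $[z_i,z_{i+1})$. If $i<\min\{s,q\}$, this whole cell lies below $\min\{x,p\}$. Hence $(C_p)$ gives the hypotheses of Proposition 3.4, and (1) holds on $[0,p]$ for the two finite models.

The measures $\sum b_i\delta_{z_i}$ and $\sum b_i^\kappa\delta_{z_i}$ approximate $\nu$ and $\nu/\kappa$ as in Lemma 3.5. Passing to the limit in (1) gives (b).

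**(b) implies (a).** Apply Lemma 2.1 with $a=0$, noting that $D^\kappa(0)=x>0$.

**(a) implies (c).** Fix $u>0$. Take $I=(0,h)$ with $\max\{u,x\}<h<\infty$, and $\nu=\delta_u$. The chain starts at $u$ with positive probability and leaves it at a rate proportional to $\kappa(u)$. Thus $\mathbb P(\alpha^\kappa=0)$ is strictly increasing in $\kappa(u)$, and so is
$$\mathrm m^\kappa(0)=x/\mathbb P(\alpha^\kappa>0).$$
Statement (a) forces $\kappa(u)\ge1$.

Now let $u<\min\{v,x,p\}$. Use the four states $0,u,v,h$, where $\max\{v,x\}<h<\infty$, with coefficients $a_1=\varepsilon k_1$ and $a_2=k_2/\varepsilon$. The original market has $(k_1,k_2)=(1,1)$, and the new one has $(k_1,k_2)=(\kappa(u),\kappa(v))$. Write $\pi_y(t)=\mathbb P(X_t=y)$. In either market, the MRD function at $u$ equals
$$v-u+\frac{h-v}{1+\pi_v(T)/\pi_h(T)}.\tag{7}$$

The chain starts in $\{u,v,h\}$. As $\varepsilon\downarrow0$, with probability tending to one, it reaches $\{u,h\}$ before time $T/2$ and then does not move until $T$. The first point of $\{u,h\}$ that it reaches has mean $x$. So, uniformly on $[T/2,T]$,
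$$\pi_u(t)\to\frac{h-x}{h-u}>0,\qquad\pi_h(t)\to\frac{x-u}{h-u}>0 .$$
With $\gamma=\frac1{v-u}+\frac1{h-v}$, the forward equation at $v$ gives
$$\pi_v(T)=e^{-k_2\gamma T/\varepsilon}\pi_v(0)+\frac{\varepsilon k_1}{v-u}\int_0^Te^{-k_2\gamma t/\varepsilon}\,\pi_u(T-t)\,dt .$$
Consequently,
$$\lim_{\varepsilon\downarrow0}\ \frac{\pi_v(T)}{\varepsilon^2\,\pi_h(T)}=\frac{k_1}{k_2}\cdot\frac{h-x}{\gamma(v-u)(x-u)} .$$
If $\kappa(u)>\kappa(v)$, then (7) gives $\mathrm m^\kappa(u)<\mathrm m(u)$ for small $\varepsilon$. Since $u<p$, this contradicts (a). $\square$

For $p=\infty$, the theorem describes all multipliers that are guaranteed to raise demand in the MRD order. They are at least $1$ and nondecreasing below the mean. From the mean upward, they need only dominate the values that they take below it.

## 4. Comparative Statics

### 4.1. Volatility in the trading region

**Theorem 4.1.** *Consider a diffusive market with any marginal cost $c\ge0$, and a multiplier $\kappa$ that keeps it unbiased. If $\kappa$ satisfies $(C_{r^*})$, then the price does not fall. This applies in particular when $\kappa\ge1$ and one of the following holds:*

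1. *$\kappa=1$ below $r^*$;*
2. *$\kappa=1$ below the mean $x$;*
3. *$\kappa$ is nondecreasing.*

*In cases 2 and 3, we have $\mathrm m\le\mathrm m^\kappa$ everywhere.*

*Proof.* By Theorem 3.6, $D\preceq D^\kappa$ on $[0,r^*]$. By Lemma 2.1, every lower price earns strictly less than $r^*$ in the new market. Case 1 satisfies $(C_{r^*})$, and cases 2 and 3 satisfy $(C_\infty)$. $\square$

The conclusion concerns global optima, so it remains valid when profit has several local maxima. To apply case 1, the supplier needs to know only the current price and the levels at which volatility has increased. The original volatility and the size of the increase are irrelevant.

### 4.2. Volatility in the no-trade region

For $u\in(\ell,x)$, let $\rho_u$ be the first time that $B$ hits $u$, and put $\alpha^{[u]}=B_{\tau_T\wedge\rho_u}$. This is the demand level when all volatility at and below $u$ is removed.

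**Theorem 4.2.** *In every diffusive market, and for every $u\in(\ell,x)$:*

1. *$\alpha$ is a mean-preserving spread of $\alpha^{[u]}$;*
2. *$\mathrm m^{[u]}(r)\ge\mathrm m(r)$ for all $r\ge u$;*
3. *if $u\le(x+c)/2$, the price does not fall when $\alpha$ is replaced by $\alpha^{[u]}$.*

*Proof.* Part 1 follows from uniform integrability and optional stopping.

For part 2, take a grid approximation with $u=z_q$ and $x=z_s$. Let $\pi(t)$ be the law of the chain, and let $\tilde\pi(t)$ be its law when it is killed at $z_q$. Both solve $\dot g_i=(Q^\top g)_i$ on $J=\{q+1,\dots,n+1\}$, and they agree at time $0$. Since $\tilde\pi_q=0$, we have $[\pi,\tilde\pi]_{ql}\ge0$ for $l\in J$. Lemma 3.1 gives $[\pi,\tilde\pi]_{il}\ge0$ for all $i<l$ in $J$.

For $u\le r<h_N$, sum over the states above $r$ at time $T$:
$$\Big(\sum\pi_i\Big)\Big(\sum z_i\tilde\pi_i\Big)-\Big(\sum z_i\pi_i\Big)\Big(\sum\tilde\pi_i\Big)=\sum_{i<l}(z_l-z_i)[\pi,\tilde\pi]_{il}\ge0 .$$
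This is part 2 for the finite model, and it yields $D\preceq D^{[u]}$ on $[u,\infty)$ there. Since $\tau^N_T\wedge\rho_u\to\tau_T\wedge\rho_u$, the relation passes to the limit as in Lemma 3.5. As $D^{[u]}(u)=x-u>0$, Lemma 2.1 gives part 2.

For part 3, the right derivative of $\Pi$ at $r^*$ is
$$\bar F(r^*)\big(\mathbb E(\alpha\mid\alpha>r^*)-2r^*+c\big).$$
It is nonpositive, and the conditional mean is at least $x$. Hence $r^*\ge(x+c)/2\ge u$. On $[0,u]$, the new profit is $(r-c)(x-r)$, which is strictly increasing. Prices in $[u,r^*)$ are excluded by Lemma 2.1. $\square$

Thus every diffusive market admits reductions of variability that weakly raise the price. The next example shows that the reversal can be strict and can occur arbitrarily close to the threshold of Theorem 4.1.

**Example 4.3.** Take the states $0,1,2,3$, with $x=2$, $c=0$, $a_1=a$ and $a_2=1$. Profit increases on $[0,1]$, is a concave quadratic on $[1,2]$, and decreases on $[2,3]$. The unique optimal price is
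$$r^*=1+\frac{R}{2(1+R)},\qquad R=\frac{\pi_3(T)}{\pi_2(T)}=\int_0^T\frac{\pi_2(t)}{\pi_2(T)}\,dt .$$
As $a\downarrow0$, we have $\pi_2(t)\to e^{-2t}$. For $a=1$, we have $\pi_2(t)=e^{-2t}\cosh t$. Since $\cosh$ is increasing on $[0,T]$, the ratio $R$ is strictly smaller for $a=1$ than for small $a$.

So, for every $T>0$, raising the volatility at level $1$ in this way strictly lowers the price. For $T=1$, the price falls from about $1.381$ to about $1.347$. As $T\downarrow0$, both prices tend to $1$. The threshold $r^*$ in case 1 of Theorem 4.1 therefore cannot be replaced by $\delta r^*$ for any $\delta<1$.

### 4.3. Market size and increasing elasticity

Part 1 below is a standard consequence of total positivity. Combined with Theorem 3.6, it derives the DGMRD property from a condition on volatility.

**Proposition 4.4.**

1. *If two diffusive markets differ only in their initial forecasts $x_1\le x_2$, then $\mathrm m_1\le\mathrm m_2$ and the price does not fall.*
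2. *Let $I=(0,\infty)$, and let $\sigma>0$ be continuously differentiable. If $\eta(y)=y\sigma'(y)/\sigma(y)$ is nonincreasing and at most $1$, then $\alpha$ is DGMRD for all $x$ and $T$.*

*Proof.* For part 1, use a grid approximation that contains $x_1$ and $x_2$. The initial vectors satisfy $\big((x_1-z_i)_+\big)_i\preceq\big((x_2-z_i)_+\big)_i$. Indeed, for $i<l$ the bracket equals $(z_l-z_i)(x_2-x_1)$ if $z_l<x_1$, and it is clearly nonnegative otherwise. By (2) and Lemma 3.1, the order persists at time $T$. Interpolate between grid points, note that $(x_2-r)/(x_1-r)$ is nondecreasing on $[0,\ell]$, and apply Lemmas 3.5 and 2.1.

For part 2, let $\lambda>1$. The process $\lambda X$ starts at $\lambda x$ and has volatility $\lambda\sigma(y/\lambda)$. The corresponding multiplier satisfies
$$\log\kappa(y)=2\int_{y/\lambda}^y\big(1-\eta(z)\big)\frac{dz}{z},$$
which is nonnegative and nondecreasing in $y$. All models involved are unbiased, because $\sigma$ grows at most linearly at infinity. Theorem 3.6 and part 1 show that the MRD function of $\lambda\alpha$ dominates that of $\alpha$. That is, $\mathrm m(r)\le\lambda\,\mathrm m(r/\lambda)$. Dividing by $r$ gives the claim. $\square$

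### 4.4. An explicit test for two distributions

The representation in Remark 2.3 is not explicit in general. It becomes explicit if the fixed horizon is replaced by an independent exponential time with mean one. For a distribution with mean $x$ and density $f$, the local variance is then
$$V(y)=\frac{2N(y)}{f(y)},\qquad N(y):=D(y)-(x-y)_+ ;$$
see Cox et al. (2011). This index differs from the fixed-horizon volatility used above. In terms of $V$, the effect of variability has a definite sign on both sides of the price. The proof uses only the formula.

**Theorem 4.5.** *Let $F_1$ and $F_2$ be demand distributions with the same finite mean $x$. Suppose that their densities are continuous and positive on a common interval $(\ell,h)$ and vanish outside it. Let $r\in(\ell,h)$, and suppose that*
$$V_2\le V_1\ \text{ on }(\ell,r),\qquad V_2\ge V_1\ \text{ on }(r,h).\tag{8}$$
*Then $\mathrm m_2(r)\ge\mathrm m_1(r)$.*

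*If in addition $r=r_1^*$ and $F_2$ is strictly DGMRD, every optimal price in market 2 is at least $r_1^*$. If both inequalities in (8) are reversed, both conclusions are reversed.*

*Proof.* Put $q_i=2/V_i$, so that $D_i''=q_iN_i$. Let $\theta=D_2(r)/D_1(r)$ and $g=D_2-\theta D_1$. Suppose that $\mathrm m_2(r)<\mathrm m_1(r)$. Then $g(r)=0$ and $g'(r)<0$. On $(r,h)$,
$$g''\le q_2(N_2-\theta N_1)=q_2\big(g+(\theta-1)(x-y)_+\big).$$

If $r\ge x$ or $\theta\le1$, then $g''\le q_2g$. So $g$ stays negative and concave, and $g(y)\le g'(r)(y-r)$. This contradicts $g(y)\to0$ as $y\uparrow h$.

Now let $r<x$ and $\theta>1$. On $(\ell,r)$, we have $N_i'=F_i$ and
$$(F_2N_1-F_1N_2)'=(q_2-q_1)N_1N_2\ge0 .$$
The expression in parentheses vanishes at $\ell$, so $F_2(r)N_1(r)\ge F_1(r)N_2(r)$. Since $N_2(r)>N_1(r)>0$, this gives $\bar F_2(r)\le\bar F_1(r)$. Together with $D_2(r)>D_1(r)$, it yields $\mathrm m_2(r)>\mathrm m_1(r)$, again a contradiction.

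At $r=r_1^*$, the first-order condition is $\mathrm m_1(r)=r-c$. On $(c,h)$, the derivative $\Pi_2'(y)$ has the sign of $\mathrm m_2(y)/(y-c)-1$, which is strictly decreasing. This proves the price comparison. For the reversed statement, interchange the markets in the MRD inequality and use the same sign argument. $\square$

Table 1 collects the conclusions about prices.

| Change in demand | Assumptions | Optimal price |
|---|---|---|
| More volatility above $\min\{r^*,x\}$ only | Diffusive markets | Does not fall |
| Nondecreasing multiplier $\kappa\ge1$ | Diffusive markets | Does not fall |
| Higher initial forecast | Diffusive markets | Does not fall |
| Forecast stopped at $u\in(\ell,x)$, with $u\le(x+c)/2$ | Diffusive market | Does not fall |
| More volatility below $\min\{r^*,x\}$ | Example 4.3 | Can fall |
| $V$ higher above $r^*$ and lower below | Theorem 4.5, strictly DGMRD | Does not fall |
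| $V$ lower above $r^*$ and higher below | Theorem 4.5, strictly DGMRD | Does not rise |

*Table 1. Responses of the supplier's price. All changes except the third preserve the mean.*

## 5. Conclusions

For unbiased, time-homogeneous diffusive forecasts, condition $(C_p)$ describes exactly the changes in volatility that weakly reduce elasticity below $p$ in every market with a given mean. It requires nothing of the shape of the demand distribution. It also accounts, within this model, for the ambiguity of the convex order found by Leonardos et al. (2017). A spread can lower the price only if it adds volatility at levels below both the current price and mean demand.

The proof relies on time homogeneity and on the fact that the forecast moves only between neighboring states. Forecasts with general jumps, drift or time-dependent volatility are not covered. We also leave open the exact class of multipliers under which the price cannot fall at one fixed cost, which may be larger than the class given by $(C_{r^*})$.
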